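# Exact Recall Scaling Laws in Deep Mamba: Nearly Quadratic State Until Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Koren et al. showed that a simplified Mamba recalls $N_f$ facts from a typical prompt with state size $O(N_f\log V)$, where $V$ is the vocabulary size. Their guarantee of *exact* recall on prompts of length $L$ costs $O(L^2\log^2V)$. We determine how far additional layers can reduce this cost. For polynomial vocabularies with $V\ge L^2$, the smallest total state that gives exact multi-query recall with $\Lambda$ multi-head layers is $L^2\,2^{-\Theta(\Lambda)}$, up to polylogarithmic factors, throughout the range $9\le\Lambda\le3\log_2L$. Thus no constant depth lowers the exponent 2. When $L=4N_f$, depth $\Theta(\log L)$ is necessary and sufficient to reach any exponent strictly between 1 and 2, even with one head. The lower bound holds for arbitrary real weights, with no assumption on precision or margin. Its proof uses Lie brackets to imitate the effect of one fact by a controlled amount of padding.

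## 1 Introduction

A recurrent model such as Mamba [2] must answer questions about its context from a state of fixed size. Koren et al. [1] identified a hashing circuit with which a simplified Mamba does so, and derived scaling laws for it. For typical prompts their law is linear in the number of facts, and depth enters only through the product $\Lambda N$ of the number of layers and the state dimension.

Their worst-case analysis leaves a gap. Exact recall is guaranteed with state $O(L^2\log^2V)$, while the lower bound is only $\Omega(N_f\log V)$ bits [1, Lems. 4.1 and 4.5]. Counting bits cannot close the gap, because the entire prompt fits in $L\log_2V$ bits. Rank bounds for linear memories do not close it either. A second layer can read the first before it writes, so a deep model neither stores nor retrieves linearly.

**Our main contributions** are the following. (1) We prove a lower bound on the state that holds at every depth and is quadratic in $L$ at every constant depth. (2) We give a multi-head circuit in which every three additional layers halve the width. (3) We give a single-head circuit of logarithmic depth and nearly linear state. (4) We show that the lower bound fails once decay is restored, although removing decay did no harm in the ablations of [1].

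**Paper roadmap.** Sec. 3 presents the circuits and Sec. 4 the lower bound. Full proofs are in the appendices. For $L=4N_f$ and $L^2\le V\le L^{O(1)}$, the total state $S$ needed for exact recall behaves as follows.

1. At any constant depth $S=\Omega(N_f^2)$, and nine layers achieve $O(N_f^2\log^2V)$ (Thms. 4.1 and 3.2).
2. Further layers reduce $S$ exponentially, and no faster (Cor. 4.2).
3. Reaching $S\le N_f^{\gamma}$, for fixed $1<\gamma<2$, takes depth $\Theta(\log N_f)$ (Cor. 4.2).

For exact recall, then, depth and state size are not interchangeable.

## 2 Background & Related Work

**Multi-Query Associative Recall (MQAR).** We use the task of [3] as defined in [1]. The vocabulary $\mathcal V$ has $V/2$ keys and $V/2$ values. A prompt of length $L\ge4N_f$ begins with $N_f$ key–value pairs with distinct keys. The remaining positions hold $N_f$ queries and $L-3N_f$ padding tokens drawn from the full vocabulary. At a query, the matching value must receive the strictly largest logit.

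A query is *unambiguous* if its key occurs exactly once before it. A model has **exact recall** if it answers every unambiguous query in every prompt. It is never required to resolve a conflict between a fact and the padding. The one-hot circuit of [1, Thm. 3.1] has exact recall in this sense.

**Simplified Mamba.** The residual stream starts at $z^0_t=Ex_t\in\mathbb R^D$, and is zero at time $t=0$. Layer $l$ has its own weights and first computes

$$\hat x_t=\mathrm{diag}(W^0)P_{\rm in}z^{l-1}_{t-1}+\mathrm{diag}(W^1)P_{\rm in}z^{l-1}_t\in\mathbb R^{2D}.$$

The channels are divided into heads. Head $\alpha$ has channels $\hat x^\alpha_t$ and vectors $B^\alpha_t,C^\alpha_t\in\mathbb R^N$ that are linear in $\hat x_t$. Starting from $h^\alpha_0=0$, the layer computes

$$h^\alpha_t=h^\alpha_{t-1}+\hat x^\alpha_t(B^\alpha_t)^\top,\qquad z^l_t=z^{l-1}_t+P_{\rm out}\big(h^\alpha_tC^\alpha_t\big)_\alpha .$$

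The logits are $E^\top z^\Lambda_t$, and the **total state** is $S=2\Lambda ND$. With one head this is the multi-layer model of [1]. With several heads it follows the MHA pattern of Mamba-2 [4]. Our lower bound uses only that $\hat x_t,B_t,C_t$ are linear in $(z^{l-1}_{t-1},z^{l-1}_t)$, so it also covers the other head patterns.

**Bounds for recall.** Huang et al. [5] construct one-layer Mamba circuits for MQAR. Arora et al. [3] solve the task with polylogarithmically many gated long convolutions. The memory lower bounds of [1, 6, 7], and the multi-layer bounds of [8], count bits. They depend on finite precision and cannot exceed the description length of the prompt.

**Linear sketches.** The closest quadratic bounds concern linear encodings. Deterministic point queries with error $\varepsilon\|x\|_1$ need $\Omega(\varepsilon^{-2})$ linear measurements, by an argument of Gluskin and Ganguly (see [9]). Garg, Kleinberg and Peng [10] use Alon's rank bound [11] to show that linearly storing and linearly reading $k$ of $m$ features takes dimension $\Omega(k^2\log(m/k)/\log k)$. Rem. 4.3 gives a bound of this form when both operations pass through any fixed number of layers. We know of no earlier superlinear lower bound for MQAR that holds at every constant depth.

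**Tools.** Lie brackets are classically related to state dimension in control theory [12], and Heo et al. [13] use Lie algebras to study depth in sequence models. Our Lem. B.3 is a quantitative form of the reordering step in the Poincaré–Birkhoff–Witt theorem. We combine it with Barvinok's approximation of convex bodies [14] and with Markov's inequality on a grid, as in the polynomial method [15].

## 3 Mamba Circuits for Exact Recall

### 3.1 Layers as Arithmetic Steps

A *signal* is a real sequence indexed by time. A *program* starts from signals that are functions of the current token, including the constant 1. Each step creates any number of new signals of one kind: products $f_tg_t$, prefix sums $\sum_{\tau\le t}f_\tau$, or delays $f_{t-1}$. Here $f$ and $g$ are linear combinations of earlier signals, and $f_0=0$.

The program ends with a vector $o_t$ of such combinations. It outputs the token $u$ that maximizes $\langle\beta(u),o_t\rangle$, for a fixed map $\beta$. Its *size* is the number of signals plus the dimension of $o_t$.

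**Lemma 3.1 (Simulation).** *A program with $d$ steps and size $W$ can be run by a simplified Mamba with $\Lambda=d+1$, $N=1$ and $D=O(W)$. Their outputs agree whenever the program's maximizer is unique. One head suffices if there are no delays and the products within each step share a common factor.* (See proof in App. A.1.)

### 3.2 Trading State for Depth

**Theorem 3.2 (Windowed hashing circuit).** *Let $V\ge L$, and let $R\le L$ be a power of two. A multi-head simplified Mamba with*

$$\Lambda=3\log_2R+9,\qquad N=1,\qquad D=O(L^2\log^2V/R)$$

*has exact recall.*

*Proof sketch.* (Full proof in App. A.2.) Repeated squaring produces about $R$ windows in time, each with its own hash table. A table sees about $L/R$ tokens, so it needs only $O((L/R)^2\log^2V)$ entries. Raising the retrieved scores to an odd power lets the correct window dominate.

**Theorem 3.3 (Single-head trie circuit).** *For an integer $Z\ge2$, let $J=\lceil\log_ZV\rceil$. A single-head simplified Mamba with*

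$$\Lambda=O(J\log(LZ)),\qquad N=1,\qquad D=O(JLZ)$$

*has exact recall.*

*Proof sketch.* (Full proof in App. A.3.) Write tokens in base $Z$, and name each prefix of digits by the position where it first appeared. A table of size $LZ$ extends these names by one digit. After $J$ rounds a query knows the position of its fact.

Taking $Z=2$ gives total state $O(L\log L\log^2V)$.

## 4 Exact Recall Scaling Laws

### 4.1 A Lower Bound at Every Depth

**Theorem 4.1 (Multi-layer lower bound).** *Let $N_f>\Lambda$ and $L,V\ge4N_f$. Suppose a $\Lambda$-layer simplified Mamba with total state $S$, arbitrary real weights and any number of heads has exact recall. Then for every integer $j\ge1$ with $9^\Lambda S^j\le V$,*

$$L<420\,\Lambda\,81^\Lambda\sqrt{1+S/j}.$$

*In particular, $S\ge c\,10^{-4\Lambda}\min\{V,L^2\}$ for an absolute constant $c>0$.*

*Proof sketch.* (Full proof in App. B.) Reading a key–value pair, followed by a fixed separator, moves the state along the flow of a polynomial vector field. At one point of $\mathbb R^S$, a few of these fields generate all the others, with coefficients of total size $O(\sqrt S)$. The coefficients change as the state moves, which is the difficulty created by depth.

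We therefore choose generators for the Lie brackets as well. The order-$i$ effect of any fact is then at most $O(\sqrt S)^i$ times the order-$i$ effect of a small set of distractors. By Markov's inequality, some padding makes the latter at most $(2^{O(\Lambda)}/L)^i$ times the gap between two chosen logits. If $L\gg2^{O(\Lambda)}\sqrt S$, the fact cannot change the sign of that gap.

### 4.2 The Resulting Laws

**Corollary 4.2 (Depth–state scaling law).** *Let $L=4N_f$ and $L^2\le V\le L^{O(1)}$. Let $S^*(\Lambda)$ be the least total state of a $\Lambda$-layer model with exact recall. For $\Lambda\ge9$,*

$$\Omega\big(10^{-4\Lambda}L^2\big)\ \le\ S^*(\Lambda)\ \le\ O\big(\Lambda\,(L+2^{-\Lambda/3}L^2)\log^2L\big).$$

*For fixed $1<\gamma<2$, the least depth at which total state at most $L^\gamma$ suffices is $\Theta(\log L)$, with one head or with many.*

*Proof.* The lower bounds follow from Thm. 4.1, and are trivial if $\Lambda\ge N_f$. For the upper bound on $S^*$, apply Thm. 3.2 with the largest admissible $R$ and set unused layers to zero. For the last claim, apply Thm. 3.3 with $Z=\lceil L^{(\gamma-1)/2}\rceil$. Then $J=O(1)$, $\Lambda=O(\log L)$ and $S=O(L^{(1+\gamma)/2}\log L)$. ∎

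**Remark 4.3 (Dependence on the vocabulary).** Fix $\Lambda\ge9$, and let $N_f>\Lambda$, $V\ge L^3$ and $L$ be large. Then

$$\Omega\!\left(\frac{L^2\log V}{\log(L\log V)}\right)\le S^*(\Lambda)\le O(L^2\log^2V).$$

For the lower bound we may assume $S\le L^2\log V$, and take $j=\lfloor\log(V/9^\Lambda)/\log(L^2\log V)\rfloor$ in Thm. 4.1. The upper bound is Thm. 3.2 with $R=1$. This cost is incurred even when there are only $\Lambda+1$ facts.

**Remark 4.4 (The role of decay).** Suppose one layer may multiply each state channel by a fixed factor in $(0,1)$ at every step. Then for fixed $\varepsilon>0$ and $V\ge L$, a multi-head model of *constant* depth has exact recall with $S=O(L^{1+\varepsilon}\log^2V)$. At constant depth, decay therefore saves a polynomial factor. (See proof in App. A.4.)

## 5 Conclusions

The quadratic cost of exact MQAR belongs to the simplified architecture itself. No choice of weights removes it at constant depth. Depth reduces the cost exponentially, and logarithmic depth brings it close to linear. The effective-state law $N_{\rm eff}=\Lambda N$, which [1] derive for typical prompts, does not carry over to exact recall.

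**Limitations.** Our hard prompts repeat tokens in the padding, including copies of facts other than the queried one. The task permits this, but the worst-case proof in [1] treats tokens as non-repeating. Our lower bound does not cover that smaller class of prompts, or single-query recall without padding. The two exponential bases in Cor. 4.2 are far apart. The circuits are analyzed in exact arithmetic, and those of Thm. 3.3 and Rem. 4.4 use ill-conditioned interpolation. We make no claim about what training finds.

## A Mamba Circuits for Exact Recall: Proofs

### A.1 Simulation (Lemma 3.1)

Give each signal its own residual coordinate. The embedding supplies the initial signals and sets the others to zero. A convolution channel can carry $f_t$, $f_{t-1}$ or $f_t-f_{t-1}$. With $B_t=1$, a channel outputs $C_t\sum_{\tau\le t}\hat x_\tau$. Each step therefore takes one layer:

- For a prefix sum, use $\hat x_t=f_t$ and $C_t=1$.
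- For a product, use $\hat x_t=f_t-f_{t-1}$ and $C_t=g_t$. The sum telescopes.
- For a delay, use $\hat x_t=\mathbf 1[t=1]$ and $C_t=f_{t-1}$. This $\hat x_t$ is the difference of the constant signal, which vanishes at time 0.

Each operation needs at most two channels, in addition to one shared constant channel. In general we give each channel its own head. Under the last hypothesis of the lemma, all operations in a step share $C_t$, so one head suffices.

For the output, reserve further coordinates in which the embedding of $u$ is $\beta(u)$. The last layer adds $\lambda o_t$ to them, as a product with the constant $\lambda$. The logit of $u$ is then $\lambda\langle\beta(u),o_t\rangle$ plus a term independent of $\lambda$. There are finitely many prompts, so a large $\lambda$ preserves every unique maximizer. ∎

### A.2 Windowed Hashing (Theorem 3.2)

**Codes.** Let $\eta=R/(12L)$. By Hoeffding's inequality and a union bound, random sign vectors give unit vectors $\phi(u)\in\mathbb R^d$ with $d=O(\eta^{-2}\log V)$ and $|\langle\phi(u),\phi(u')\rangle|\le\eta$ for $u\ne u'$. Also fix distinct codes $\beta(u)\in\{\pm1\}^{\lceil\log_2V\rceil}$.

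**Windows.** For $b=0,\dots,R$, let

$$w_b(t)=\big(1-(t/L-b/R)^2\big)^{R^2}\in[0,1].$$

For each $t\le L$, some $b$ has $|t/L-b/R|\le1/(2R)$, and hence $w_b(t)\ge3/4$. Moreover,

$$\sum_{t=1}^Lw_b(t)\le\sum_{t=1}^Le^{-R^2(t/L-b/R)^2}\le1+\sqrt\pi L/R\le3L/R.$$

**Retrieval.** Let $p$ be the least odd integer with $2^p>R$. The program computes

$$s_{b,i}(t)=\Big\langle\phi(x_t),\sum_{2\le\tau\le t}w_b(\tau)\,\beta_i(x_\tau)\,\phi(x_{\tau-1})\Big\rangle,\qquad o_{t,i}=\sum_bs_{b,i}(t)^p .$$

Consider an unambiguous query at time $t$, whose value $v$ is at position $t^*$. Only $\tau=t^*$ satisfies $x_{\tau-1}=x_t$, so

$$|s_{b,i}(t)-w_b(t^*)\beta_i(v)|\le3\eta L/R=1/4.$$

Thus $\beta_i(v)s_{b,i}(t)$ is at least $-1/4$ for every $b$, and at least $1/2$ for some $b$. It follows that $\beta_i(v)o_{t,i}\ge2^{-p}-R4^{-p}>0$ for every $i$. Hence $v$ is the unique maximizer of $\langle\beta(u),o_t\rangle$.

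**Cost.** Computing $t$ and the windows takes $2+2\log_2R$ steps. The scores take one delay, three products and one prefix sum. The powers take $p-1\le\log_2R+1$ steps. The total is at most $3\log_2R+8$. Since $R\le L\le V$, the size is

$$O\big(R(d+\log2R)\log V\big)=O(L^2\log^2V/R).$$

Now apply Lem. 3.1. ∎

### A.3 Single-Head Trie (Theorem 3.3)

Identify tokens with $0,\dots,V-1$, and let $K$ be a power of two with $LZ\le K<2LZ$. We use two subroutines for a signal $c\in\{0,\dots,K-1\}$. Each has $O(\log K)$ steps and size $O(K)$, and each of its steps has a common factor.

**Evaluation.** Multiplying $c,\dots,c^m$ by $c^m$ doubles the list of known powers. This produces all powers below $K$. By interpolation, every function of $c$ is a linear combination of them. In particular, we obtain the one-hot vector $e_c\in\mathbb R^K$ and the binary digits of $c$.

**Selection.** Given a vector of $K$ signals, split it into halves $f'$ and $f''$. Replace it by $f'+\delta(f''-f')$, where $\delta$ is the leading bit of $c$. Repeating with the remaining bits leaves the entry with index $c$.

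**Names.** We use the naming idea of [16]. Let $a_i(t)$ be the first position whose token agrees with $x_t$ in its first $i$ base-$Z$ digits. Thus $a_0(t)=1$. Given $a_{i-1}$, set

$$c_t=(a_{i-1}(t)-1)Z+\mathrm{digit}_i(x_t).$$

Then $c_\tau=c_t$ exactly when $x_\tau$ and $x_t$ agree in their first $i$ digits. A constant number of subroutine calls and further steps compute

$$n_t=\Big(\sum_{\tau\le t}e_{c_\tau}\Big)_{c_t},\qquad a_i(t)=\Big(\sum_{\tau\le t}\tau\,\mathbf 1[n_\tau=1]\,e_{c_\tau}\Big)_{c_t}.$$

At a query, $a_J(t)$ is the position of its key among the facts. The answer is therefore

$$v=\Big(\sum_{\tau\le t}x_\tau e_{\tau-1}\Big)_{a_J(t)}.$$

Take $o_t=(v,1)$ and $\beta(u)=(2u,-u^2)$. The score $v^2-(u-v)^2$ is uniquely maximized at $u=v$. The program has $O(J\log K)$ steps, size $O(JK)$ and no delays, so Lem. 3.1 applies with one head. ∎

### A.4 Decay (Remark 4.4)

Feed $\mathbf 1[t=1]$ into $L$ channels with distinct decay factors $\lambda_b$. They output $\lambda_b^{t-1}$. Inverting a Vandermonde matrix gives the windows $w_b(t)=\mathbf 1[t=b]$ for $b=1,\dots,L$.

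Use these windows in App. A.2, with $\eta=L^{-\varepsilon/2}$ and a fixed odd $p>2/\varepsilon$. Then $s_{t^*,i}=\beta_i(v)$, and every other score has magnitude at most $\eta$. Hence $\beta_i(v)o_{t,i}\ge1-L\eta^p>0$. The depth is $O(p)$ and the size is $O(L^{1+\varepsilon}\log^2V)$. ∎

## B Exact Recall Scaling Laws: Proof of Theorem 4.1

Throughout, set

$$r=(3^\Lambda-1)/2,\qquad\kappa=\sqrt{2e(1+S/j)}.$$

Fix the first $N_f-1$ facts and two further values $v_+\ne v_-$. Let $h_*\in\mathbb R^S$ be the joint state of all layers after these facts. Let $\sigma$ be the string formed by their last $2\Lambda$ tokens.

A *letter* is a pair $a=(k,v)$, where $k$ is a key not yet used and $v\in\{v_+,v_-\}$. Its *block* is the string $k\,v\,\sigma$. The separator $\sigma$ ensures that the inputs to the convolutions are determined by the state.

### B.1 Blocks Act as Polynomial Flows

Give each state coordinate of layer $l$ the weight $3^{l-1}$. For polynomials on $\mathbb R^S$, *degree* means weighted degree.

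**Lemma B.1 (Polynomial dynamics).** *Suppose a prefix ends in $\sigma$ and has state $h$. Appending the block of $a$ gives a state $\Psi_a(h)$, where every layer-$l$ coordinate of $\Psi_a(h)-h$ is a polynomial of degree less than $3^{l-1}$. Appending a single token instead gives logits that are polynomials in $h$ of degree at most $r$. These polynomials do not depend on the prefix.*

*Proof.* Let the prefix have length $t$, fix the appended tokens, and put $d_l=(3^l-1)/2$. We show by induction on $l$ that $z^l_s$ is a polynomial in $h$ of degree at most $d_l$ whenever $s\ge t-2\Lambda+1+l$. The polynomial will depend only on $l$, $s-t$, $\sigma$ and the appended tokens.

For $l=0$, these vectors are embeddings of known tokens. For $l\ge1$, the increment of layer $l$ at such a time $s$ is quadratic in $z^{l-1}_{s-1}$ and $z^{l-1}_s$. Its degree is thus at most $2d_{l-1}=3^{l-1}-1$. The state of layer $l$ at time $s$ is obtained from its state at time $t$ by adding or subtracting such increments, so it has degree at most $3^{l-1}$. Multiplying by $C_s$ gives degree at most $3^{l-1}+d_{l-1}=d_l$. This completes the induction and proves both claims. ∎

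Define $T_ag=g\circ\Psi_a$ on polynomials. For a word $w=a_1\cdots a_m$, put $T_w=T_{a_1}\cdots T_{a_m}$. Then $(T_wg)(h_*)$ is the value of $g$ after reading the blocks of $a_1,\dots,a_m$ in that order.

By Lem. B.1, $T_w-\mathrm{Id}$ lowers degree by at least one and annihilates constants. Hence

$$X_a=\log T_a=\sum_{i\ge1}\frac{(-1)^{i-1}}{i}(T_a-\mathrm{Id})^i$$

is a finite sum on each polynomial. It lowers degree, and $T_a^n=e^{nX_a}$ for integers $n\ge0$.

Both sides of $e^{nX_a}(fg)=(e^{nX_a}f)(e^{nX_a}g)$ are polynomial in $n$, and they agree at all such integers. Differentiating at $n=0$ shows that $X_a$ is a derivation. Commutators of derivations are again derivations. Every derivation $Y$ satisfies

$$(Yg)(h_*)=\langle\nabla g(h_*),\vec Y\rangle\tag{1}$$

for a vector $\vec Y\in\mathbb R^S$ that does not depend on $g$.

### B.2 A Few Letters Control All Others

The next lemma is a variant of a result of Barvinok [14]. We prove it by the determinant argument used for volumetric spanners [17].

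**Lemma B.2 (Spanning subset).** *Every nonempty finite set $\mathcal U\subset\mathbb R^S$ has a nonempty subset $\mathcal B$ with $|\mathcal B|\le2S^j$ such that, for all $p\in\mathbb R^S$,*

$$\max_{u\in\mathcal U}|\langle p,u\rangle|\le\kappa\max_{u\in\mathcal B}|\langle p,u\rangle|.$$

*Proof.* Work in the span of the tensors $u^{\otimes j}$. Its dimension $d$ satisfies

$$d\le\binom{S+j-1}{j}\le\min\{S^j,\ (e(1+S/j))^j\}.$$

The case $d=0$ is trivial. Otherwise choose $\xi_1,\dots,\xi_{2d}$ among these tensors, with repetition allowed, to maximize the determinant of $G=\sum_i\xi_i\xi_i^\top$. Let $\mathcal B$ consist of the corresponding vectors.

Let $\xi_0=u^{\otimes j}$ for any $u\in\mathcal U$, and put $G'=G+\xi_0\xi_0^\top$. The $2d+1$ numbers $\ell_i=\xi_i^\top G'^{-1}\xi_i$ sum to $d$. Removing $\xi_i$ from $G'$ leaves determinant $(1-\ell_i)\det G'$. By maximality $\ell_0$ is the smallest of these numbers, so $\ell_0\le1/2$.

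With $\lambda=\xi_0^\top G^{-1}\xi_0$ we have $\ell_0=\lambda/(1+\lambda)$, so $\lambda\le1$. The coefficients $c_i=\xi_i^\top G^{-1}\xi_0$ satisfy $\xi_0=\sum_{i\ge1}c_i\xi_i$ and $\|c\|_2^2=\lambda$. Hence $\|c\|_1\le\sqrt{2d}$. Pair this expansion with $p^{\otimes j}$, take $j$-th roots, and use $(2d)^{1/(2j)}\le\kappa$. ∎

For a set $\mathcal I$ of letters, define

$$M_i(g)=\max_{b_1,\dots,b_i\in\mathcal I}\big|(X_{b_1}\cdots X_{b_i}g)(h_*)\big|.$$

**Lemma B.3 (Replacing a fact by distractors).** *There is a nonempty set $\mathcal I$ of at most $r(r+1)S^j$ letters such that, for every letter $a$ and every polynomial $g$ of degree at most $r$,*

$$|(T_ag)(h_*)-g(h_*)|\le\sum_{i=1}^r(2\kappa)^iM_i(g).$$

*Proof.* A *bracket of length 1* is an operator $X_a$. If $Y$ and $Y'$ are brackets, then $[Y,Y']=YY'-Y'Y$ is a bracket whose length is the sum of theirs. We regard brackets as formal expressions, so there are finitely many of each length.

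For each $\ell\le r$, apply Lem. B.2 to the vectors $\vec Y$ of the brackets of length $\ell$. This selects at most $2S^j$ brackets of that length, which we call *basic*. Let $\mathcal I$ be the set of letters occurring in basic brackets. Then $|\mathcal I|\le\sum_{\ell\le r}2S^j\ell=r(r+1)S^j$.

**Claim.** Let $Y_1,\dots,Y_p$ be arbitrary brackets and $Z_1,\dots,Z_s$ basic brackets, of total length $i$ with $1\le i\le r$. Then

$$|(Y_1\cdots Y_pZ_1\cdots Z_sg)(h_*)|\le p!\,\kappa^p\,2^iM_i(g).\tag{2}$$

We use induction on $p$. If $p=0$, expanding the commutators gives at most $2^i$ signed products of $i$ operators $X_b$ with $b\in\mathcal I$. This proves (2).

Let $p\ge1$, and put $f=Y_2\cdots Y_pZ_1\cdots Z_sg$. By (1) and Lem. B.2, some basic bracket $Z$ of the same length as $Y_1$ satisfies

$$|(Y_1f)(h_*)|\le\kappa\,|(Zf)(h_*)|.$$

Now move $Z$ to the right, using the identity

$$ZY_2\cdots Y_p=Y_2\cdots Y_pZ+\sum_{n=2}^pY_2\cdots Y_{n-1}[Z,Y_n]Y_{n+1}\cdots Y_p .$$

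This writes $Zf$ as a sum of $p$ terms. Each consists of $p-1$ arbitrary brackets followed by basic ones, applied to $g$, and still has total length $i$. The induction hypothesis bounds each term at $h_*$ by $(p-1)!\,\kappa^{p-1}2^iM_i(g)$. This proves the claim.

Taking $p=i$, $s=0$ and $Y_1=\dots=Y_i=X_a$ gives $|(X_a^ig)(h_*)|\le i!\,(2\kappa)^iM_i(g)$. The lemma follows from $T_ag-g=\sum_{i=1}^rX_a^ig/i!$. ∎

### B.3 Choosing the Padding

Markov's inequality states that a real polynomial $P$ of ordinary degree at most $r$ satisfies $\max_{[0,m]}|P'|\le(2r^2/m)\max_{[0,m]}|P|$.

Suppose $m\ge2r^2$ is an integer and $|P|\le A$ on $\{0,\dots,m\}$. Then $\max_{[0,m]}|P|\le A+\frac12\max_{[0,m]}|P'|$. Combining the two inequalities gives

$$|P'(0)|\le4r^2A/m.\tag{3}$$

**Lemma B.4 (Insensitive padding).** *Let $Q$ have degree at most $r$, and let $m\ge2r^2$ be an integer. There is a word $w$ over $\mathcal I$, of length at most $2r^2m$, such that $g=T_wQ$ satisfies*

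$$M_i(g)\le9\,(4r^2/m)^i\,|g(h_*)|\qquad(1\le i\le r).$$

*Proof.* Let $F(H)$ be the maximum of $|(T_wQ)(h_*)|$ over words on $\mathcal I$ of length at most $H$.

**Growth of $F$.** Split a word $w$ of length at most $2r^2m$ into $2r$ consecutive pieces $w_s$, each of length at most $rm$. Write $T_w=\prod_s(\mathrm{Id}+\Delta_s)$, where $\Delta_s=T_{w_s}-\mathrm{Id}$. A product of more than $r$ of the $\Delta_s$ annihilates $Q$. A product of $i\le r$ of them is a signed sum of $2^i$ operators $T_{w'}$ with $|w'|\le r^2m$. Therefore

$$F(2r^2m)\le\sum_{i=0}^r\binom{2r}{i}2^iF(r^2m)\le9^rF(r^2m).$$

The interval from $r^2m$ to $2r^2m$ consists of $r$ steps of length $rm$. So some $H\le2r^2m-rm$ satisfies $F(H+rm)\le9F(H)$. Choose $w$ attaining $F(H)$, and let $g=T_wQ$.

**Derivatives.** For $b_1,\dots,b_i\in\mathcal I$, consider

$$P(n_1,\dots,n_i)=\big(e^{n_1X_{b_1}}\cdots e^{n_iX_{b_i}}g\big)(h_*).$$

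This polynomial has ordinary degree at most $r$. On $\{0,\dots,m\}^i$ it equals $(T_{w'}Q)(h_*)$, where $w'=b_1^{n_1}\cdots b_i^{n_i}w$ has length at most $H+rm$. It is therefore bounded there by $9F(H)=9|g(h_*)|$.

Apply (3) to each variable in turn. This bounds

$$\partial_1\cdots\partial_iP(0)=(X_{b_1}\cdots X_{b_i}g)(h_*)$$

in absolute value by $9(4r^2/m)^i|g(h_*)|$. ∎

### B.4 Two Prompts That Cannot Both Be Answered

Assume that $9^\Lambda S^j\le V$ and $L\ge420\,\Lambda\,81^\Lambda\sqrt{1+S/j}$. We show that the model does not have exact recall.

**The query.** The set $\mathcal I$ of Lem. B.3 has at most $r(r+1)S^j=\frac14(9^\Lambda-1)S^j<V/4$ letters. There are $V/2-N_f+1>V/4$ unused keys. Choose one, $q$, that occurs in no letter of $\mathcal I$.

Let $Q(h)$ be the logit of $v_+$ minus the logit of $v_-$ when $q$ is appended to a prefix that ends in $\sigma$ and has state $h$. By Lem. B.1, $Q$ has degree at most $r$.

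**The prompts.** Put $m=\lceil88\kappa r^2\rceil$, and take $w$ and $g=T_wQ$ from Lem. B.4. Consider the two strings

$$\underbrace{(\text{first }N_f-1\text{ facts})\ \ q\ v_\pm}_{\text{facts}}\quad\underbrace{\sigma\ \ (\text{blocks of }w)}_{\text{padding}}\quad\underbrace{q}_{\text{query}}.$$

Since $m\le89\kappa r^2$ and $r^4\le81^\Lambda/16$, the padding has length at most

$$(2r^2m+1)(2\Lambda+2)\le716\,\Lambda\kappa r^4\le105\,\Lambda\,81^\Lambda\sqrt{1+S/j}\le L/4\le L-3N_f .$$

Both strings therefore extend to MQAR prompts of length $L$. By causality, the extension does not affect the displayed query. The padding does not contain $q$, so this query is unambiguous.

**The contradiction.** At the query, the two logit differences are $(T_{(q,v_\pm)}g)(h_*)$. Exact recall requires the first to be positive and the second negative. But Lems. B.3 and B.4 give

$$\big|(T_{(q,v_\pm)}g)(h_*)-g(h_*)\big|\le9\sum_{i\ge1}\Big(\frac{8\kappa r^2}{m}\Big)^i|g(h_*)|\le9\sum_{i\ge1}11^{-i}\,|g(h_*)|=\frac9{10}|g(h_*)|.$$

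So the two differences have the same sign, or both vanish. This proves the first assertion of Thm. 4.1.

For the second assertion take $j=1$. Then either $S>V/9^\Lambda$, or

$$2S\ge1+S>\frac{L^2}{420^2\,\Lambda^2\,6561^\Lambda}.$$

Since $\Lambda^2\,6561^\Lambda=O(10^{4\Lambda})$, both cases give $S\ge c\,10^{-4\Lambda}\min\{V,L^2\}$. ∎
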